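# Prescribed Vertical Developments of a Convex Function

Claude

*Autonomous unpublished manuscript*

We determine the functions that can be the second-order directional derivative of a convex function on $\mathbb R^m$, at a point where this derivative exists in every direction and the subdifferential is a given set $K$. They are the nonnegative functions of the first Baire class, homogeneous of degree two, that are convex on each normal cone of $K$. If $K$ is a polytope and the derivative is finite, it determines the best constants in the uniform upper and lower growth conditions. For every other $K$, both constants can be prescribed, subject only to the trivial inequalities. Semialgebraic data are realized by semialgebraic functions. As an application, at a multiple largest eigenvalue, the uniform upper growth of the maximum eigenvalue function does not follow from convexity and its developments along half-lines and parabolas.

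**Keywords:** Convex analysis, second-order directional derivative, approximate subdifferential, first Baire class, semialgebraic function

## 1. Introduction

Let $f:\mathbb R^m\to\mathbb R$ be convex, let $x\in\mathbb R^m$, and let $S$ be the unit sphere. The possible first-order developments of $f$ at $x$ are well known: the directional derivative $f'(x;\cdot)$ can be any finite sublinear function. We ask for the corresponding list at the next order. Following C. Lemaréchal and J. Zowe [8] and F. Oustry [9], that order can be measured by

- the *horizontal* quotient
$$H(x,h):=\frac{f(x+h)-f(x)-f'(x;h)}{\frac12\|h\|^2},\qquad h\ne0,$$
- the *vertical* quotient
$$V(x,d,\varepsilon):=\frac{[f'_\varepsilon(x;d)-f'(x;d)]^2}{2\varepsilon},\qquad d\in S,\ \varepsilon>0,$$

where $f'_\varepsilon(x;\cdot)$ is the support function of the $\varepsilon$-subdifferential $\partial_\varepsilon f(x)$.

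The two quotients carry the same directional information [5], [12], [9]. If one of them converges in the direction $d$, so does the other, and
$$f''(x;d):=\lim_{t\downarrow0}H(x,td)=\lim_{\varepsilon\downarrow0}V(x,d,\varepsilon)\in[0,+\infty].$$
A finite limit gives the *vertical development*
$$f'_\varepsilon(x;d)=f'(x;d)+\sqrt{2\varepsilon f''(x;d)}+o(\sqrt\varepsilon).$$
Oustry proved that the two quotients also lead to the same *uniform growth constants*
$$\underline c(f,x):=\liminf_{h\to0}H(x,h),\qquad \overline c(f,x):=\limsup_{h\to0}H(x,h).$$
He observes in his conclusion that $f''(x;\cdot)$ may be discontinuous, so that the convergence need not be uniform. This suggests our question. *Given $K=\partial f(x)$, which functions $f''(x;\cdot)$ can occur, and what do they tell us about the uniform constants?*

We extend a function $q:S\to[0,+\infty]$ to $\mathbb R^m$ by $q(0)=0$ and $q(td)=t^2q(d)$ for $t>0$. Our answers are the following.

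- The function $q$ occurs with the subdifferential $K$ if and only if it is of the first Baire class and convex on every normal cone of $K$ (Theorem 3.3).
- If $K$ is a polytope and $q=f''(x;\cdot)$ is finite, then $\underline c=\inf_Sq$ and $\overline c=\max_Sq$ (Theorem 4.1).
- If $K$ is not a polytope, then every $q$ that occurs does so together with any constants $\underline c\in[0,\inf_Sq]$ and $\overline c\in[\sup_Sq,+\infty]$ (Theorem 4.3).

In both existence results, $f$ can be taken semialgebraic when $K$ and $q$ are semialgebraic. It follows that half-order growth of $\partial_\varepsilon f(x)$ in each direction forces half-order growth in the Hausdorff distance exactly when the prescribed subdifferential is a polytope.

The necessity of the two conditions on $q$ is elementary. Convexity on normal cones already underlies the second-order subdifferentials of J.-B. Hiriart-Urruty and A. Seeger [7], and the possibility of a discontinuity is noted in [6, Remark X.4.2.11]. The polytope case adapts the semicontinuity argument of D. Gale, V. Klee and R. T. Rockafellar [4]. Our contribution lies in the two existence theorems, which we have not found in the literature.

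Two earlier works are close to their proofs. J. Saint Raymond [11] studied convex functions of the first class on a compact convex set and their approximation by continuous convex functions. Here we must approximate on all normal cones at once, by functions that become globally convex when a multiple of the support function $\sigma_K$ is added. E. Dare, D. Hug and M. Kiderlen [2, § 9], building on work of D. Xi, determine the pointwise one-sided derivatives of the support function of the Wulff shape of $\sigma_K+s\varphi$, for continuous $\varphi$ and for $K$ with interior points. Normal cones govern their answer too, and our Lemma 3.1 is in the same spirit. Our data may be discontinuous, unbounded or infinite, and we also control the failure of uniform convergence.

We collect the tools in § 2. Directional limits are characterized in § 3, where we also show that the analogous characterization of upper limits is false. The uniform constants are treated in § 4, and the maximum eigenvalue function in § 5.

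We use the following notation.

- $K$ is a nonempty compact convex subset of $\mathbb R^m$, and $\sigma(h):=\max_{g\in K}\langle g,h\rangle$.
- $F(h):=\{g\in K:\langle g,h\rangle=\sigma(h)\}$ is the face of $K$ exposed by $h$.
- $N_K(g):=\{h:g\in F(h)\}$ is the normal cone at $g\in K$.
- $\Delta_H$ is the Hausdorff distance.
- A *polytope* is the convex hull of a nonempty finite set.
- A function $S\to[0,+\infty]$ is of the *first Baire class* if it is the pointwise limit of a sequence of continuous real functions.

## 2. Preliminary results

The next theorem lets us state every conclusion horizontally or vertically.

**Theorem 2.1** ([9, Theorems 3.1, 3.8 and 4.1]). *Let $f:\mathbb R^m\to\mathbb R$ be convex. For each $d\in S$, the quotients $H(x,td)$ and $V(x,d,\varepsilon)$ have the same upper limit and the same lower limit as $t\downarrow0$ and $\varepsilon\downarrow0$. Moreover,*
$$\underline c(f,x)=\liminf_{\varepsilon\downarrow0}\min_{d\in S}V(x,d,\varepsilon),\qquad
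\overline c(f,x)=\limsup_{\varepsilon\downarrow0}\frac{\Delta_H(\partial_\varepsilon f(x),\partial f(x))^2}{2\varepsilon}.$$

When $\partial f(x)=K$, we set
$$Q_t(h):=\frac{f(x+th)-f(x)-t\sigma(h)}{\frac12t^2},\qquad t>0,\ h\in\mathbb R^m.\tag{2.1}$$
Thus $Q_t(h)=\|h\|^2H(x,th)$ for $h\neq0$. This function is nonnegative and continuous in $(t,h)$. It is convex in $h$ on each normal cone of $K$, because $\sigma$ is linear there.

**Lemma 2.2.** *Let $u=u_1+\dots+u_k$ and $\sigma(u)=\sum_i\sigma(u_i)$. Then*

(i) *$F(u)\subset F(u_i)$ for all $i$;*

(ii) *if the extension of $q:S\to[0,+\infty]$ is convex on every normal cone of $K$, then $p:=\sqrt q$ satisfies $p(u)\le\sum_ip(u_i)$.*

**Proof.** For $g\in F(u)$, the inequalities $\langle g,u_i\rangle\le\sigma(u_i)$ add up to an equality. This proves (i), and shows that all the $u_i$ belong to $N_K(g)$.

For (ii), we may assume that each $p(u_i)$ is finite. Take $a_i>p(u_i)$ and set $a=\sum_ia_i$. The point $u/a$ is a convex combination of the points $u_i/a_i\in N_K(g)$, at which $q\le1$. Hence $p(u)\le a$. □

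We call $q:S\to[0,+\infty]$ semialgebraic if $\{(d,r)\in S\times\mathbb R:r>q(d)\}$ is a semialgebraic set. A family of sets or functions is semialgebraic if it is so jointly with its parameter. We use three standard facts; see [1] and [3].

- A set defined by a first-order formula from semialgebraic data is semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on $[1,+\infty)$ is, for all large $\nu$, continuous and bounded in norm by a fixed power of $\nu$.

## 3. Prescribed directional limits

For $M>0$, let $\mathcal P_M$ be the set of functions $\pi:\mathbb R^m\to\mathbb R$ such that
$$0\le\pi\le M\|\cdot\|\qquad\text{and}\qquad M\sigma+\pi\ \text{ is sublinear}.$$
These functions are continuous and positively homogeneous, and $\mathcal P_M$ increases with $M$. We shall approximate $\sqrt q$ by such functions and then assemble the approximations into one convex function.

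### 3.1. A sandwich lemma

Let $E\subset S\times(0,+\infty)$ and $G\subset S\times\mathbb R$ be compact, possibly empty. We say that $(E,G)$ is *compatible* if, for every $(d,r)\in G$ and every finite representation
$$d=\sum_it_ie_i,\qquad\sigma(d)=\sum_it_i\sigma(e_i),\qquad t_i>0,\quad(e_i,r_i)\in E,\tag{3.1}$$
we have $\sum_it_ir_i>r$.

Let $\Gamma\subset\mathbb R^m\times\mathbb R\times\mathbb R$ be the convex cone, containing the origin, generated by the points $(e,\sigma(e),r)$ with $(e,r)\in E$. Define
$$\pi^M(h):=\inf_{(u,a,b)\in\Gamma}\Big\{b+M\big[a+\sigma(h-u)-\sigma(h)\big]+M\|h-u\|\Big\}.\tag{3.2}$$

**Lemma 3.1.** *We have $\pi^M\in\mathcal P_M$, and $\pi^M(e)\le r$ for all $(e,r)\in E$. If $(E,G)$ is compatible, then for all large $M$ we also have $\pi^M(d)>r$ for all $(d,r)\in G$.*

**Proof.** On $\Gamma$ we have $b\ge0$ and $a\ge\sigma(u)$. The three terms in (3.2) are therefore nonnegative. Taking $(u,a,b)=0$ gives $\pi^M\le M\|\cdot\|$, and taking $(u,a,b)=(e,\sigma(e),r)$ gives $\pi^M(e)\le r$. Furthermore,
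$$M\sigma(h)+\pi^M(h)=\inf_{(u,a,b)\in\Gamma}\{b+Ma+M\sigma(h-u)+M\|h-u\|\}.$$
The expression in braces is jointly sublinear and $\Gamma$ is a convex cone, so this finite function of $h$ is sublinear.

Suppose the last assertion fails. Then there are $M_k\to\infty$ and $(d_k,r_k)\in G$ with $\pi^{M_k}(d_k)\le r_k$. We may assume $(d_k,r_k)\to(d,r)\in G$. Choose $(u_k,a_k,b_k)\in\Gamma$ at which the expression in (3.2) is at most $r_k+1/k$. Since its three terms are nonnegative,
$$u_k\to d,\qquad a_k\to\sigma(d),\qquad 0\le b_k\le r_k+1/k.$$
The cone $\Gamma$ is closed: it is either $\{0\}$ or generated by a compact convex set on which the last coordinate is positive. Hence $(d,\sigma(d),b)\in\Gamma$ for some $b\le r$. This is a representation (3.1) with $\sum_it_ir_i\le r$, contrary to compatibility. □

### 3.2. The vertical construction

We carry out the constructions in two settings at once. In each, we consider functions $\pi_\nu\in\mathcal P_{M(\nu)}$ indexed by $\nu\in I$, and we attach to $\nu$ a set of indices $J_\nu$.

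- *General setting:* $I=\{1,2,\dots\}$ and $J_\nu:=\{\nu\}$.
- *Semialgebraic setting:* $I=[\nu_0,+\infty)$ with $\nu_0\ge1$, and $J_\nu:=[\nu,\nu^3]$. Here $K$, the family $(\pi_\nu)$ and the function $M(\cdot)$ are required to be semialgebraic.

All limits in $\nu$ are taken as $\nu\to\infty$. Our model is the formula $f(x+h)-f(x)=\max_{\varepsilon\ge0}\{f'_\varepsilon(x;h)-\varepsilon\}$ of [8, Lemma 1.1]. We replace $f'_\varepsilon(x;\cdot)$ in it by $\sigma+\sqrt{2\varepsilon}\,\pi_\nu$, and let $\nu$ grow slowly as $\varepsilon\downarrow0$.

**Proposition 3.2.** *For such a family $(\pi_\nu)$, there is a convex function $f:\mathbb R^m\to\mathbb R$ with $\partial f(0)=K$ and the following properties:*

(i) *$f''(0;d)=\lim_\nu\pi_\nu(d)^2$ for every $d\in S$ at which this limit exists in $[0,+\infty]$;*

(ii) *$\overline c(f,0)=\lim_\nu\max_S\pi_\nu^2$ if this limit exists in $[0,+\infty]$;*

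(iii) *$\displaystyle\liminf_\nu\min_S\pi_\nu^2\ \le\ \underline c(f,0)\ \le\ \liminf_\nu\ \inf_{d\in S}\ \sup_{\mu\in J_\nu}\pi_\mu(d)^2$.*

*In the semialgebraic setting, $f$ is semialgebraic.*

**Proof.** We first change the parameter. In the general setting, choose $T_n\ge\max\{2,M(n)\}$ with $T_{n+1}>T_n^3$, and put $\nu(\tau)=n$ for $\tau\in[T_n,T_{n+1})$. In the semialgebraic setting, choose an integer $k\geq1$ with $M(\nu)\le\nu^k$ for large $\nu$, and put $\nu(\tau)=\tau^{1/k}$.

In both cases $\nu(\tau)\to\infty$, and there is $\tau_0\ge2$ such that $p_\tau:=\pi_{\nu(\tau)}\in\mathcal P_\tau$ for $\tau\ge\tau_0$. Also, for each large $\nu$, the set $J_\nu$ is the image under $\nu(\cdot)$ of an interval $[T,T^3]$, where $T\to\infty$ with $\nu$.

Define
$$f(h):=\sigma(h)+\sup_{\tau\ge\tau_0}\Big\{\tau^{-4}p_\tau(h)-\tfrac12\tau^{-8}\Big\}.\tag{3.3}$$
Each function
$$\sigma+\tau^{-4}p_\tau=(1-\tau^{-3})\sigma+\tau^{-4}(\tau\sigma+p_\tau)$$
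is sublinear, so $f$ is convex. We have $\sigma\le f\le\sigma+\|\cdot\|$, and $f$ is semialgebraic in the semialgebraic setting.

Fix $d\in S$ and $T\ge\tau_0$, and put $t=T^{-8}$. Let $a$ and $b$ be the infimum and the supremum of $p_\tau(d)$ over $\tau\in[T,T^3]$. We claim that
$$a^2-\frac2T\ \le\ \frac{f(td)-t\sigma(d)}{\frac12t^2}\ \le\ b^2+\frac2T.\tag{3.4}$$
For the upper bound, consider the expression in braces in (3.3) at $h=td$.

- If $\tau\le T$, it is at most $\tau^{-4}(T^{-7}-\frac12T^{-4})\le0$.
- If $T\le\tau\le T^3$, it is at most $\frac12t^2p_\tau(d)^2\le\frac12t^2b^2$.
- If $\tau\ge T^3$, it is at most $t\tau^{-3}\le t^2/T$.

The lower bound is trivial if $a<1/T$. Otherwise $1/T\le a\le p_T(d)\le T$, so $\tau:=(ta)^{-1/4}$ lies in $[T,T^3]$. For this $\tau$, the expression in braces is at least $\frac12t^2a^2$. This proves (3.4).

Since $b\le T^3$ and $t=T^{-8}$, (3.4) gives $f(td)-t\sigma(d)=o(t)$. Thus $\partial f(0)=K$, and the middle term of (3.4) is $H(0,td)$. Letting $T\to\infty$ yields (i), the inequality $\le$ in (ii), and the first inequality in (iii). Taking the intervals $[T,T^3]$ that correspond to the sets $J_\nu$ yields the second inequality in (iii).

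Finally, let $0<\alpha<\lim_\nu\max_S\pi_\nu$. For small $t$, put $\tau=(t\alpha)^{-1/4}$ and choose $d\in S$ with $p_\tau(d)\ge\alpha$. Then (3.3) gives $H(0,td)\ge\alpha^2$, which completes (ii). □

### 3.3. The characterization

**Theorem 3.3.** *Let $K\subset\mathbb R^m$ be nonempty, compact and convex, and let $q:S\to[0,+\infty]$. The following are equivalent.*

(i) *There is a convex function $f:\mathbb R^m\to\mathbb R$ with $\partial f(0)=K$ such that $f''(0;d)$ exists and equals $q(d)$ for every $d\in S$.*

(ii) *The function $q$ is of the first Baire class, and its extension is convex on $N_K(g)$ for every $g\in K$.*

*If these conditions hold and $K$ and $q$ are semialgebraic, then $f$ can be taken semialgebraic.*

**Proof.** [(i) ⇒ (ii)]. The extension of $q$ is the pointwise limit of the functions $Q_{1/n}$ of (2.1).

[(ii) ⇒ (i)]. Put $p=\sqrt q$ and
$$\mathcal E:=\{(d,r)\in S\times\mathbb R:r>p(d)\},\qquad\mathcal G:=\{(d,r)\in S\times\mathbb R:r<p(d)\}.$$
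On $S$, the function $p$ is a pointwise limit of continuous functions $\varphi_n$. For real $a$, the set
$$\{p<a\}=\bigcup_{j,k}\bigcap_{n\ge k}\{\varphi_n\le a-1/j\}$$
is therefore $F_\sigma$. Hence $\mathcal E=\bigcup_{a\in\mathbb Q}\{p<a\}\times[a,+\infty)$ is $F_\sigma$, and similarly so is $\mathcal G$. We can thus write
$$\mathcal E=\bigcup_{\nu\in I}E_\nu,\qquad\mathcal G=\bigcup_{\nu\in I}G_\nu,\tag{3.5}$$
with nondecreasing families of compact sets.

For semialgebraic data, these families can be taken semialgebraic. Indeed, $\mathcal E$ and $\mathcal G$ are finite unions of sets $\{z:P_0(z)=0,\ P_1(z)>0,\dots,P_l(z)>0\}$, where the $P_j$ are polynomials. It suffices to replace $P_j>0$ by $P_j\ge1/\nu$ and to add the constraint $\|z\|\le\nu$.

The pair $(E_\nu,G_\nu)$ is compatible: for $(d,r)\in G_\nu$ and a representation (3.1), Lemma 2.2 gives
$$\sum_it_ir_i\ge\sum_it_ip(e_i)\ge p(d)>r.\tag{3.6}$$
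Lemma 3.1 provides $M(\nu)$ and $\pi_\nu\in\mathcal P_{M(\nu)}$ whose graph lies below $E_\nu$ and above $G_\nu$. In the semialgebraic setting, Carathéodory's theorem shows that the cones $\Gamma$ form a semialgebraic family. Then (3.2) is semialgebraic in $(\nu,M,h)$, and $M(\nu)$ can be selected semialgebraically.

Fix $d\in S$. By (3.5), each real $r>p(d)$ satisfies $\pi_\nu(d)\le r$ for large $\nu$, and each $r<p(d)$ satisfies $\pi_\nu(d)>r$ for large $\nu$. Hence $\pi_\nu(d)\to p(d)$, and Proposition 3.2 (i) concludes the proof. □

If $K$ is the Euclidean unit ball, its normal cones are half-lines or $\{0\}$, and the convexity condition is void. In that case, *every* function $S\to[0,+\infty]$ of the first Baire class is a second-order directional derivative.

### 3.4. Upper limits

When $f''(0;\cdot)$ does not exist, the function $\limsup_{t\downarrow0}Q_t$ is still convex on the normal cones, and its strict sublevel sets are $F_\sigma$. One might expect these two properties to characterize it. They do not.

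Let $K\subset\mathbb R^2\times\mathbb R^2$ be the product of two unit discs, and let $Z$ be a countable dense subset of the unit circle. Put $a(u)=0$ if $u\in\mathbb R_+Z$ and $a(u)=\|u\|$ otherwise, and set
$$q(u,v):=(a(u)+a(v))^2.$$
A normal cone of $K$ is a product of two factors, each a half-line or $\{0\}$, so $\sqrt q$ is linear on it. Since $\mathbb R_+Z$ is $F_\sigma$, so are the strict sublevel sets of $q$.

**Proposition 3.4.** *For these $K$ and $q$, no convex $f:\mathbb R^4\to\mathbb R$ with $\partial f(0)=K$ satisfies $\limsup_{t\downarrow0}H(0,td)=q(d)$ for all $d\in S$.*

**Proof.** Suppose such an $f$ exists. For $w$ on the unit circle, put $\varphi_t^j(w)=Q_t(w,0)$ if $j$ is even, and $\varphi_t^j(w)=Q_t(0,w)$ if $j$ is odd. When $w\in Z$, these quantities tend to $0$ with $t$.

Let $I_{-2}=I_{-1}$ be the circle. Choose $w_0\in Z$ and $t_0>0$ with $\varphi^0_t(w_0)<\frac12$ for $t\le t_0$. For $j=0,1,\dots$ in turn, make two choices.

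- Choose $w_{j+1}\in Z$ in the interior of $I_{j-1}$, and $t_{j+1}\in(0,t_j/2)$ such that $\varphi^{j+1}_t(w_{j+1})<\frac12$ for $t\le t_{j+1}$.
- By continuity and compactness, $w_j$ has a neighborhood in $I_{j-2}$ on which $\varphi_t^j<\frac12$ for all $t\in[t_{j+1},t_j]$. Inside it, choose a nondegenerate closed arc $I_j$ missing the first $j$ points of a fixed enumeration of $Z$.

Take $u\in\bigcap_jI_{2j}$ and $v\in\bigcap_jI_{2j+1}$. Neither belongs to $Z$, and
$$\min\{Q_t(u,0),Q_t(0,v)\}<\tfrac12\qquad\text{for all }t\in(0,t_0].$$
Both quotients have upper limit $1$. Convexity on $N_K(u,v)$ now gives the contradiction
$$1=q(u/2,v/2)\le\limsup_{t\downarrow0}\tfrac12\big(Q_t(u,0)+Q_t(0,v)\big)\le\tfrac34.\qquad□$$

## 4. Directional and uniform growth conditions

If $q=f''(x;\cdot)$ exists on $S$, then $\underline c(f,x)\le\inf_Sq$ and $\sup_Sq\le\overline c(f,x)$. In this section we decide for which subdifferentials more can be said.

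### 4.1. Polytopes

The following result does not require the directional limits to exist.

**Theorem 4.1.** *Let $f:\mathbb R^m\to\mathbb R$ be convex and let $\partial f(x)$ be a polytope. Denote by $\underline q(d)$ and $\overline q(d)$ the lower and upper limits of $H(x,td)$ as $t\downarrow0$. If $\overline q$ is finite on $S$, then*
$$\underline c(f,x)=\inf_S\underline q,\qquad\overline c(f,x)=\max_S\overline q<+\infty.$$

**Proof.** Let $t_k\downarrow0$ and $d_k\in S$ be such that $H(x,t_kd_k)\to\ell\in[0,+\infty]$ and $d_k\to d$. It suffices to prove that $\inf_S\underline q\le\ell\le\overline q(d)$.

The normal cones at the finitely many vertices of $\partial f(x)$ cover $\mathbb R^m$. They are polyhedral and have interior points. Passing to a subsequence, we may assume that all $d_k$ belong to one of them, say $N$.

For small $t$, the values of $Q_t$ at the vertices of the polytope $N\cap[-2,2]^m$ are bounded by a constant $B$. By convexity, $Q_t\le B$ on that polytope. Fix $\theta\in(0,1)$.

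The points $e_k:=d+(d_k-d)/\theta$ tend to $d$. They satisfy the linear inequalities defining $N$ that are active at $d$, and for large $k$ they satisfy the others too. Since $d_k=(1-\theta)d+\theta e_k$, convexity gives
$$\ell\le(1-\theta)\overline q(d)+\theta B.$$

Next, take $e\in S\cap\operatorname{int}N$ and put $z=(1-\theta)d+\theta e$. We can write $z=(1-\theta)d_k+\theta e_k'$ with $e'_k\to e$. Therefore
$$\|z\|^2\inf_S\underline q\le\liminf_kQ_{t_k}(z)\le(1-\theta)\ell+\theta B.$$
Let $\theta\downarrow0$ in the last two displays. □

### 4.2. All other subdifferentials

When $K$ is not a polytope, we can lower or raise the approximations $\pi_\nu$ on sets that every fixed direction eventually leaves. The sets for lowering come from $K$, and those for raising come from its polar.

**Lemma 4.2.** *Suppose $K$ is not a polytope. There are nonincreasing families $(U_\nu)_{\nu\ge1}$ and $(W_\nu)_{\nu\ge1}$ of subsets of $S$, each with empty intersection, such that for every $\nu$:*

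(i) *$U_\nu$ is nonempty and open in $S$, and if $d\in S$, $e\in U_\nu$ and $F(d)\subset F(e)$, then $d\in U_\nu$;*

(ii) *there is $z\in\mathbb R^m$ with $\emptyset\ne\{d\in S:\langle z,d\rangle>\sigma(d)\}\subset W_\nu$.*

*If $K$ is semialgebraic, so are both families.*

**Proof.** [(i)]. By Straszewicz's theorem [10, Theorem 18.6], the exposed points of a compact convex set are dense in its extreme points. Hence $K$ has infinitely many exposed points. Let $g^*$ be an accumulation point of them, and set
$$U_\nu:=\{d\in S:0<\|g-g^*\|<1/\nu\ \text{ for all }g\in F(d)\}.$$
This set contains a direction exposing a point near $g^*$. It is open because $F$ is upper semicontinuous. The other properties are immediate.

[(ii)]. After translating $K$ and $z$ by the same vector, we may assume that $0$ is in the relative interior of $K$. Let $L$ be the linear span of $K$, and let $P=\{y\in L:\sigma(y)\le1\}$ be the polar of $K$ in $L$. It is a compact convex neighborhood of $0$ in $L$, and it is not a polytope. Let $y^*$ be an accumulation point of its exposed points.

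When $\sigma(d)>0$, put $y(d):=(\operatorname{proj}_Ld)/\sigma(d)\in P$. Define
$$W_\nu:=\{d\in S:\sigma(d)>0,\ 0<\|y(d)-y^*\|<1/\nu\}.$$
These sets decrease to the empty set.

Choose an exposed point $y$ of $P$ with $0<\|y-y^*\|<1/\nu$, and $z_0\in L$ exposing it, normalized by $\langle z_0,y\rangle=1$. Put $z=(1+\delta)z_0$. By compactness, for small $\delta>0$, every $y'\in P$ with $\langle z,y'\rangle\ge1$ satisfies $0<\|y'-y^*\|<1/\nu$.

If $\langle z,d\rangle>\sigma(d)$, then $\operatorname{proj}_Ld\ne0$, so $\sigma(d)>0$ and $\langle z,y(d)\rangle>1$. Thus $d\in W_\nu$. Finally, $d=y/\|y\|$ does satisfy $\langle z,d\rangle>\sigma(d)$.

The last assertion is clear from the definitions. □

**Theorem 4.3.** *Suppose $K$ is not a polytope and $q$ satisfies condition* (ii) *of Theorem 3.3. Let*
$$0\le c\le\inf_Sq,\qquad\sup_Sq\le C\le+\infty.$$
*Then there is a convex function $f:\mathbb R^m\to\mathbb R$ such that*
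$$\partial f(0)=K,\qquad f''(0;\cdot)=q\ \text{ on }S,\qquad\underline c(f,0)=c,\qquad\overline c(f,0)=C.$$
*If $K$ and $q$ are semialgebraic, then $f$ can be taken semialgebraic.*

**Proof.** Put $p=\sqrt q$, $\gamma=\sqrt c$ and $\beta=\sqrt C$. We use the sets of (3.5) and of Lemma 4.2. In the semialgebraic setting, all selections below are made semialgebraically.

*Step 1: the exceptional directions.* Select $e(\nu)\in U_\nu$, and let
$$w(\nu):=\inf\{\kappa\ge1:e(\nu)\notin W_\kappa\}<+\infty.$$
In the semialgebraic setting, increase $\nu_0$ so that $e$ and $w$ are continuous on $I$. In both settings, $Y_\nu:=e(J_\nu)$ is then a compact subset of $U_\nu$. It does not meet $W_{\kappa(\nu)}$, where $\kappa(\nu):=\nu+\max_{J_\nu}w$.

Select $z_\nu$ as in Lemma 4.2 (ii) for $W_{\kappa(\nu)}$, and put
$$b_\nu:=\max\{0,\langle z_\nu,\cdot\rangle-\sigma\}.$$
Then $\sigma+b_\nu$ is sublinear. The function $b_\nu$ is not identically zero, but it vanishes on $Y_\nu$ and on $S\setminus W_\nu$.

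*Step 2: lowering.* Define the compact sets
$$\begin{aligned}
E'_\nu&:=E_\nu\ \cup\ \big(Y_\nu\times\{\gamma+1/\nu\}\big)\ \cup\ \big(S\times\{\beta+1/\nu\}\big),\\
G'_\nu&:=\big(G_\nu\setminus(U_\nu\times\mathbb R)\big)\ \cup\ \big(S\times\{\min\{\gamma,\nu\}-1/\nu\}\big),
\end{aligned}$$
omitting any part whose last coordinate is infinite.

To check compatibility, take $(d,r)\in G'_\nu$ and a representation (3.1) with $(e_i,r_i)\in E'_\nu$.

- Suppose $(d,r)$ belongs to the first part of $G'_\nu$. Then $d\notin U_\nu$. By Lemmas 2.2 (i) and 4.2 (i), no $e_i$ belongs to $U_\nu$. Hence $r_i>p(e_i)$ for all $i$, and (3.6) applies.
- Suppose $(d,r)$ belongs to the second part. Every $r_i$ exceeds $\gamma$, and $\sum_it_i\ge\|d\|=1$. Hence $\sum_it_ir_i>\gamma>r$.

As in the proof of Theorem 3.3, Lemma 3.1 gives a family $\pi_\nu\in\mathcal P_{M(\nu)}$ whose graphs lie below $E'_\nu$ and above $G'_\nu$. Each fixed $d\in S$ is outside $U_\nu$ for large $\nu$, so we still have $\pi_\nu(d)\to p(d)$. In addition,
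$$\min\{\gamma,\nu\}-\tfrac1\nu<\pi_\nu\le\beta+\tfrac1\nu\ \text{ on }S,\qquad\pi_\nu\le\gamma+\tfrac1\nu\ \text{ on }Y_\nu.\tag{4.1}$$

*Step 3: raising.* The function $\theta\mapsto\max_S(\pi_\nu+\theta b_\nu)$ is continuous and tends to $+\infty$. Let $\theta_\nu$ be the least $\theta\ge0$ at which it is at least $\min\{\beta,\nu\}$. Put
$$\tilde\pi_\nu:=\pi_\nu+\theta_\nu b_\nu.$$
This function belongs to $\mathcal P_{M'(\nu)}$, where $M'(\nu)=M(\nu)+\theta_\nu(1+\max_Sb_\nu)$. Let $f$ be given by Proposition 3.2 for the family $(\tilde\pi_\nu)$.

Each fixed $d\in S$ is outside $W_\nu$ for large $\nu$. Hence $\tilde\pi_\nu(d)\to p(d)$, and $f''(0;\cdot)=q$.

By (4.1) and the minimality of $\theta_\nu$,
$$\min\{\beta,\nu\}\le\max_S\tilde\pi_\nu\le\beta+1/\nu.$$
Proposition 3.2 (ii) gives $\overline c(f,0)=C$.

Finally, $\tilde\pi_\nu\ge\pi_\nu$ and (4.1) give $\underline c(f,0)\ge c$. For the reverse inequality, we may assume $c<+\infty$. The direction $d_\nu:=e(\max J_\nu)$ belongs to $Y_\mu$ for every $\mu\in J_\nu$. This is trivial in the general setting, and follows from $\mu\le\nu^3\le\mu^3$ in the semialgebraic one. Thus
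$$\tilde\pi_\mu(d_\nu)=\pi_\mu(d_\nu)\le\gamma+1/\nu\qquad\text{for all }\mu\in J_\nu,$$
and Proposition 3.2 (iii) gives $\underline c(f,0)\le c$. □

In vertical terms, we obtain a uniform boundedness principle together with its exact range of validity.

**Corollary 4.4.** *For a nonempty compact convex set $K\subset\mathbb R^m$, the following are equivalent.*

(i) *$K$ is a polytope.*

(ii) *Every convex $f:\mathbb R^m\to\mathbb R$ with $\partial f(0)=K$ and $f'_\varepsilon(0;d)-f'(0;d)=O(\sqrt\varepsilon)$ for each $d\in S$ satisfies $\Delta_H(\partial_\varepsilon f(0),K)=O(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$.*

(iii) *Every convex $f:\mathbb R^m\to\mathbb R$ with $\partial f(0)=K$ and $f''(0;\cdot)=1$ on $S$ satisfies $\liminf_{\varepsilon\downarrow0}\min_{d\in S}V(0,d,\varepsilon)>0$.*

**Proof.** By Theorems 2.1 and 4.1, (i) implies (ii) and (iii). If (i) fails, Theorem 4.3 with $q=1$, $c=0$ and $C=+\infty$ gives a function violating both. □

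## 5. Application to the maximum eigenvalue function

Let $\lambda(A)$ be the largest eigenvalue of $A\in\mathcal S_n$, the space of real symmetric matrices with the Frobenius norm. Oustry proves that $\overline c(\lambda,A)<+\infty$ for every $A$ [9, Corollary 5.6]. He then remarks that this could also be obtained from [13], by bounding the second-order directional derivative of $\lambda$. We examine how much the values of that derivative alone can give.

Since $\lambda$ is semialgebraic, $\lambda''(A;\cdot)$ exists and is semialgebraic. It is finite by the result just quoted. The set $\partial\lambda(A)$ is the convex hull of the matrices $uu^T$, where $u$ is a unit eigenvector for $\lambda(A)$, and all these matrices are extreme points.

- If $\lambda(A)$ is simple, $\partial\lambda(A)$ is a singleton. By Theorem 4.1, the directional derivatives determine both uniform constants.
- If $\lambda(A)$ is multiple, $\partial\lambda(A)$ is not a polytope. By Theorem 4.3, some semialgebraic convex $f$ has the same first- and second-order directional derivatives as $\lambda$ at $A$, while $\overline c(f,A)=+\infty$.

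In the second case there is an explicit example, which even has the same second-order developments as $\lambda$ along parabolas.

**Proposition 5.1.** *Suppose $\lambda(A)$ is a multiple eigenvalue, and let $\alpha\in(1,2]$. There is a semialgebraic convex function $f:\mathcal S_n\to\mathbb R$ such that*

(i) *for every $D\in\mathcal S_n$, we have $f(A+tD)=\lambda(A+tD)$ for all small $t\ge0$;*

(ii) *for every path $D_t=tD+O(t^2)$, we have $f(A+D_t)=\lambda(A+D_t)+o(t^2)$ as $t\downarrow0$;*

(iii) *$f(A+D)-f(A)-f'(A;D)$ is not $O(\|D\|^\alpha)$ as $D\to0$.*

**Proof.** Choose an integer $k>4$ with $k/(k-4)<\alpha$, and orthonormal eigenvectors $u_1,u_2$ for $\lambda(A)$. For $D\in\mathcal S_n$, put
$$a=\tfrac12(u_1^TDu_1+u_2^TDu_2),\quad\xi=\tfrac12(u_1^TDu_1-u_2^TDu_2),\quad\eta=u_1^TDu_2,\quad\rho=\sqrt{\xi^2+\eta^2}.$$
Restricting the quadratic form of $A+D$ to the span of $u_1,u_2$ shows that $\lambda(A+D)\ge\lambda(A)+a+\rho$. Define
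$$f(A+D):=\max\Big\{\lambda(A+D),\ \lambda(A)+a+\max_{0\le\theta\le1}\big[(1-\tfrac12\theta^2)\xi+\theta\eta-\theta^k\big]\Big\}.$$
This function is convex and semialgebraic. Setting
$$\psi_\theta(D):=(1-\tfrac12\theta^2)\xi+\theta\eta-\rho-\theta^k,\qquad\omega(D):=\max\Big\{0,\max_{0\le\theta\le1}\psi_\theta(D)\Big\},$$
we have $0\le f(A+D)-\lambda(A+D)\le\omega(D)$.

The vector $(1-\frac12\theta^2,\theta)$ has norm $s_\theta=\sqrt{1+\theta^4/4}\le1+\theta^4/8$. Hence
$$\psi_\theta(D)\le\rho\,\theta^4/8-\theta^k.\tag{5.1}$$
In particular, the parameters $\theta$ with $\psi_\theta(D)>0$ tend to $0$ as $D\to0$.

[(i) and (ii)]. Let $\xi_t,\eta_t,\rho_t$ correspond to $D_t=tD+O(t^2)$. There are three cases for $D$.

- If $\xi<\rho$, then $\psi_\theta(D_t)<0$ for all small $t>0$ and $\theta\ge0$. Thus $\omega(D_t)=0$ for small $t$.
- If $\xi=\rho>0$, then $\eta_t=O(t^2)$ and $\psi_\theta(D_t)\le\theta\eta_t-\frac12\theta^2\xi_t$. For small $t$, positivity requires $\theta<2|\eta_t|/\xi_t=O(t)$. By (5.1), $\omega(D_t)=O(t^5)$. If $D_t=tD$, then $\eta_t=0$ and $\omega(D_t)=0$.
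- If $\rho=0$, then $\rho_t=O(t^2)$, and (5.1) gives $\omega(D_t)=o(t^2)$. If $D_t=tD$, then $\rho_t=0$ and $\omega(D_t)=0$.

[(iii)]. Take
$$B_\theta=(1-\tfrac12\theta^2)(u_1u_1^T-u_2u_2^T)+\theta(u_1u_2^T+u_2u_1^T),\qquad0<\theta\le1.$$
Then $\|B_\theta\|\le2$ and $\lambda(A+tB_\theta)=\lambda(A)+ts_\theta$ for $t\ge0$. By (i), $f(A)=\lambda(A)$ and $f'(A;B_\theta)=s_\theta$. Therefore
$$f(A+tB_\theta)-f(A)-tf'(A;B_\theta)\ge t(s_\theta^2-s_\theta)-\theta^k\ge t\theta^4/8-\theta^k.$$
For $t=16\theta^{k-4}$, the last expression equals $(t/16)^{k/(k-4)}$. Letting $\theta\downarrow0$ proves (iii). □

At a multiple eigenvalue, a proof of uniform growth for $\lambda$ must therefore use more than convexity and these developments. The estimate of $\partial_\varepsilon\lambda(A)$ in [9, § 5] supplies such information.

## 6. Conclusion

When the second-order directional derivative of a finite convex function exists in all directions, it is restricted only by its Baire class and by convexity on the normal cones of the subdifferential. A finite derivative determines the uniform growth constants when the subdifferential is a polytope. For any other subdifferential it gives only the trivial bounds on them, and semialgebraicity does not improve those bounds.

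Two points are not settled here. We have not described the possible values of $\underline c$ when $K$ is a polytope and $q$ takes the value $+\infty$. Nor have we characterized the upper limits $\limsup_{t\downarrow0}H(x,t\,\cdot)$, for which Proposition 3.4 shows that a further condition is needed.

## References

[1] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry, Springer-Verlag, 1998.

[2] E. Dare, D. Hug, M. Kiderlen: A variational criterion for the mixed Christoffel–Minkowski problem, arXiv:2612.31245 (2026).

[3] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[4] D. Gale, V. Klee, R. T. Rockafellar: Convex functions on convex polytopes, Proceedings of the American Mathematical Society 19 (1968) 867–873.

[5] J.-B. Hiriart-Urruty: Limiting behaviour of the approximate first order and second order directional derivatives for a convex function, Nonlinear Analysis 6 (1982) 1309–1326.

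[6] J.-B. Hiriart-Urruty, C. Lemaréchal: Convex Analysis and Minimization Algorithms I, II, Springer-Verlag, 1993.

[7] J.-B. Hiriart-Urruty, A. Seeger: The second-order subdifferential and the Dupin indicatrices of a non-differentiable convex function, Proceedings of the London Mathematical Society (3) 58 (1989) 351–365.

[8] C. Lemaréchal, J. Zowe: Some remarks on the construction of higher order algorithms in convex optimization, Applied Mathematics and Optimization 10 (1983) 51–68.

[9] F. Oustry: Vertical developments of a convex function, Journal of Convex Analysis 5 (1998) 153–170.

[10] R. T. Rockafellar: Convex Analysis, Princeton University Press, 1970.

[11] J. Saint Raymond: Fonctions convexes de première classe, Mathematica Scandinavica 54 (1984) 121–129.

[12] A. Seeger: Limiting behaviour of the approximate second-order subdifferential of a convex function, Journal of Optimization Theory and Applications 74 (1992) 527–544.

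[13] A. Shapiro: First and second order analysis of nonlinear semidefinite programs, Mathematical Programming 77 (1997) 301–320.
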